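# A Short Proof of the Risk Bound for Wavelet Shrinkage with Nonequispaced Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Brown (1998) proved that their wavelet shrinkage estimator for Gaussian regression on a fixed nonequispaced design has integrated squared risk $O((\log n/n)^{2\alpha/(1+2\alpha)})$ over piecewise Hölder classes of smoothness $\alpha$. They assume that the quantile function of the design is Lipschitz, that the regularity of the wavelet exceeds $\alpha$, and that there are $O(n^\gamma)$ jumps with $\gamma<1/(1+2\alpha)$.

We give a short, self-contained proof of this theorem for the same estimator and thresholds. The main observation is that soft and hard thresholding are both dominated by a multiple of soft thresholding at a slightly lower level. The triangle inequality then separates signal, design bias and noise, and no oracle inequality is needed. The same argument gives the pointwise rate at interior points that stay a fixed distance from the jumps.

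*AMS subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Wavelets, thresholding, nonequispaced design, nonparametric regression, piecewise Hölder class.

## 1. Introduction

Consider the observations

$$y_i=f(t_i)+\varepsilon z_i,\qquad t_i=H^{-1}(i/n),\qquad i=1,\dots,n=2^J. \tag{1.1}$$

Here the $z_i$ are independent standard normal variables, $\varepsilon$ is known, and $H$ is a strictly increasing distribution function on $[0,1]$ with a Lipschitz inverse. An estimator $\hat f$ is judged by its risk $E\|\hat f-f\|_2^2$.

Wavelet shrinkage was developed for equispaced samples by Donoho and Johnstone [7]. Cai and Brown [3] extended it to (1.1). Their main result, Theorem 3 of [3], bounds the risk by $C(\log n/n)^{2\alpha/(1+2\alpha)}$ when $f$ is piecewise $\alpha$-Hölder with $O(n^\gamma)$ jumps, $\gamma<1/(1+2\alpha)$, and the wavelet has regularity $r>\alpha$. Other estimators for irregular designs are studied in [1], [9], [10] and [12].

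The proof in [3] rests on two approximation lemmas stated without proof and on two Gaussian risk bounds quoted from [2], one for each thresholding rule. These bounds are then modified to allow for biased coefficients, and the risk is summed separately over several ranges of indices. One could instead use an oracle inequality, as in [1], [7], [11] or [16]. This leaves the analysis of the Gaussian risk functions to the proof of that inequality, and the bias must still be dealt with.

Our proof avoids this analysis. It has three ingredients:

1. Let $\eta_\lambda$ be soft or hard thresholding at level $\lambda$. For every $0<\rho<1$,
$$|\eta_\lambda(x)|\le \frac{(|x|-\rho\lambda)_+}{1-\rho}. \tag{1.2}$$
The right side is Lipschitz in $x$, so signal and bias can be taken out of it. What remains is pure noise, whose total contribution is $O(n^{-\rho^2})$. We take $\rho^2=2\alpha/(1+2\alpha)$.
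2. Before projection and thresholding, the mean of the estimator is a local average of values of $f$. This bounds the design bias directly. The same bound for the uniform design disposes of all levels $j\ge J$.
3. The coarse coefficients and those that meet a jump form a single small set. We only count its elements and never estimate their size.

Inequality (1.2) is elementary, and we claim no priority for it. Its closest relative is the classical device of splitting according to whether the noise exceeds half the threshold; see Delyon and Juditsky [5] and Donoho, Johnstone, Kerkyacharian and Picard [8]. That device is used with a sufficiently large threshold constant, whereas the constant here is prescribed. Reynaud-Bouret and Rivoirard [14] reach constants arbitrarily close to the universal one in a Poisson model, by model selection. The deterministic viewpoint goes back to Donoho [6]. Our Lemma 1 is the standard vanishing-moments estimate, and the variance bound (3.5) is from [3]. Both are proved below.

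Section 2 fixes the wavelet notation, and Section 3 describes the estimator with its bias and noise level. The theorems are stated in Section 4, discussed in Section 5 and proved in Section 6.

## 2. Wavelets and wavelet approximation

Let $\phi$ and $\psi$ be the father and mother wavelets of an orthonormal multiresolution analysis. We assume that both are continuous and supported in $[0,N]$, that $\int\phi=1$, and that $\int x^l\psi(x)\,dx=0$ for $l=0,\dots,r-1$. The $r$-regular wavelets of [3] have these properties. Note that

$$\sum_{i\in\mathbb Z}\phi(x-i)=1. \tag{2.1}$$

Indeed, this continuous periodic function has mean 1 and, by orthonormality of the translates of $\phi$, mean square 1.

Write $\phi_{jk}$ and $\psi_{jk}$, $1\le k\le2^j$, for the 1-periodizations of $2^{j/2}\phi(2^jt-k)$ and $2^{j/2}\psi(2^jt-k)$. Fix $j_0\ge0$ and let $J>j_0$. The functions $\phi_{J1},\dots,\phi_{Jn}$ are an orthonormal basis of a subspace $V_J$ of $L_2[0,1]$. The $n$ functions

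$$\{w_\mu\}=\{\phi_{j_0k}\}\cup\{\psi_{jk}: j_0\le j<J\}$$

are a second orthonormal basis of $V_J$ (see [4]). Let $P_J$ be the orthogonal projection onto $V_J$, and put $\theta_\mu=\langle f,w_\mu\rangle$.

The function classes are those of [3].

**Definition 1.** Let $b$ be the largest integer strictly below $\alpha>0$. A function $f$ on $[0,1]$ belongs to $\Lambda^\alpha(M,B,m)$ if $|f|\le B$ and there are at most $m$ break points, cutting $[0,1)$ into half-open intervals, such that on each interval

$$|f^{(b)}(x)-f^{(b)}(y)|\le M|x-y|^{\alpha-b},$$

and also $|f'|\le B$ when $\alpha>1$.

We extend $f$ periodically from $(0,1]$ to $\mathbb R$. Let $D$ consist of $0$, the break points and all their integer translates, so that $D$ has at most $m+1$ points modulo 1. Throughout,

$$q=\frac{2\alpha}{1+2\alpha},\qquad s=\min(\alpha,1),$$

and we note that $q<2s$. Unless stated otherwise, $C$ depends only on $\alpha,M,B,\varepsilon,j_0$, the wavelets and the Lipschitz constant $h$ of $H^{-1}$.

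Call $\psi_{jk}$ *singular* if $I_{jk}=[k2^{-j},(k+N)2^{-j}]$ meets $D$, and *regular* otherwise.

**Lemma 1.** *Let $f\in\Lambda^\alpha(M,B,m)$ with $\alpha\le r$. Each level has at most $(N+1)(m+1)$ singular wavelets. If $\psi_{jk}$ is regular, then $|\langle f,\psi_{jk}\rangle|\le C2^{-j(\alpha+1/2)}$.*

## 3. The nonequispaced procedure

### 3.1. The estimator

As in [3], $H$ is an increasing bijection of $[0,1]$ with $|H^{-1}(x)-H^{-1}(y)|\le h|x-y|$. Necessarily $h\ge1$. Let $\tilde h$ be the almost everywhere derivative of $H^{-1}$, so that $0\le\tilde h\le h$. Define

$$\tilde f(t)=n^{-1/2}\sum_{i=1}^ny_i\,\phi_{Ji}(H(t)),\qquad \tilde\theta_\mu=\langle\tilde f,w_\mu\rangle,$$

and

$$u_\mu^2=\frac{\varepsilon^2}{n}\int_0^1w_\mu^2(t)\,\tilde h(H(t))\,dt,\qquad \lambda_\mu=u_\mu\sqrt{2\log n}. \tag{3.1}$$

Let $\eta_\lambda(x)$ be either $\operatorname{sgn}(x)(|x|-\lambda)_+$ or $x\,1\{|x|>\lambda\}$. The estimator of Cai and Brown is

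$$\hat f_n^*=\sum_\mu\hat\theta_\mu w_\mu, \tag{3.2}$$

where $\hat\theta_\mu=\tilde\theta_\mu$ for the scaling functions $\phi_{j_0k}$, and $\hat\theta_\mu=\eta_{\lambda_\mu}(\tilde\theta_\mu)$ for the wavelets.

### 3.2. Approximation

Extend $H$ to $\mathbb R$ by $H(t+1)=H(t)+1$, and put $t_i=H^{-1}(i/n)$ for all $i\in\mathbb Z$. The extended inverse still has Lipschitz constant $h$. Unfolding the periodization shows that the mean of $\tilde f(t)$ is

$$Q_Hf(t)=\sum_{i\in\mathbb Z}f(t_i)\,\phi(nH(t)-i).$$

**Lemma 2.** *Let $f\in\Lambda^\alpha(M,B,m)$. If $[t-hN/n,\,t]$ does not meet $D$, then $|Q_Hf(t)-f(t)|\le Cn^{-s}$. Moreover,*

$$\|Q_Hf-f\|_2^2+\|P_Jf-f\|_2^2\le C\Big(n^{-2s}+\frac{m+1}{n}\Big). \tag{3.3}$$

### 3.3. The threshold

Each empirical coefficient is a sum of signal, bias and noise:

$$\tilde\theta_\mu=\theta_\mu+d_\mu+e_\mu,\qquad d_\mu=\langle Q_Hf-f,w_\mu\rangle,\qquad e_\mu\sim N(0,\sigma_\mu^2). \tag{3.4}$$

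The substitution $t=H^{-1}(v)$ is valid because $H^{-1}$ is absolutely continuous. It gives $\langle\phi_{Ji}\circ H,w_\mu\rangle=\langle\phi_{Ji},(w_\mu\circ H^{-1})\tilde h\rangle$. By Bessel's inequality and the reverse substitution,

$$\sigma_\mu^2=\frac{\varepsilon^2}{n}\sum_{i=1}^n\langle\phi_{Ji}\circ H,w_\mu\rangle^2\le\frac{\varepsilon^2}{n}\big\|(w_\mu\circ H^{-1})\tilde h\big\|_2^2=u_\mu^2\le\frac{h\varepsilon^2}{n}. \tag{3.5}$$

Hence

$$\sigma_\mu\sqrt{2\log n}\le\lambda_\mu\le\tau,\qquad\text{where }\tau=\varepsilon\sqrt{2h\log n/n}. \tag{3.6}$$

## 4. Optimality results

Both theorems concern the model (1.1), with wavelets as in Section 2 and $H$ as in Section 3.1. The estimator is (3.2), with either soft or hard thresholding.

### 4.1. Global estimation

**Theorem 1.** *For $0<\alpha\le r$, all $m\ge0$ and all $n=2^J$ with $J>j_0$,*

$$\sup_{f\in\Lambda^\alpha(M,B,m)}E\|\hat f_n^*-f\|_2^2\le C\Big(\frac{\log n}{n}\Big)^{2\alpha/(1+2\alpha)}+C\,\frac{(m+1)\log^2n}{n}. \tag{4.1}$$

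*If $m\le C_0n^\gamma$ with $0<\gamma<1/(1+2\alpha)$, the second term is $o(n^{-2\alpha/(1+2\alpha)})$. The maximal risk is then at most $C(\log n/n)^{2\alpha/(1+2\alpha)}(1+o(1))$.*

The last assertion is Theorem 3 of [3], where it is stated for $\alpha<r$.

### 4.2. Estimation at a point

**Theorem 2.** *Let $0<\alpha\le r$ and $m\le C_0n^\gamma$ with $0<\gamma<1/(1+2\alpha)$. Fix $t^*\in(0,1)$ and $\delta>0$. For every $f\in\Lambda^\alpha(M,B,m)$ such that $[t^*-\delta,t^*+\delta]$ does not meet $D$,*

$$E\big(\hat f_n^*(t^*)-f(t^*)\big)^2\le C\Big(\frac{\log n}{n}\Big)^{2\alpha/(1+2\alpha)},$$

*where $C$ may also depend on $\delta$ and $C_0$.*

For $m=0$ this is Theorem 4 of [3] at interior points. That theorem is stated for all points of $[0,1]$, but with periodized wavelets it cannot hold at both endpoints. Indeed, $\hat f_n^*(0)=\hat f_n^*(1)$, so for the function $f(t)=ct$ on $[0,1]$ the two endpoint risks add up to at least $c^2/2$.

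## 5. Discussion

### 5.1. Choice of threshold

The proofs use the thresholds only through (3.6). They use the thresholding rule only through

$$|\eta_\lambda(x)-x|\le\lambda,\qquad |\eta_\lambda(x)|\le|x|\,1\{|x|>\lambda\}. \tag{5.1}$$

Both theorems therefore hold for every measurable rule lying between soft and hard thresholding. They also hold with $\lambda_\mu$ replaced by $\tau$ or by $\sigma_\mu\sqrt{2\log n}$.

The number $\rho$ appears only in the analysis, so it may depend on $\alpha$. The customary choice $\rho=1/2$ would leave a remainder $n^{-1/4}$, which is small enough only for $\alpha\le1/6$. Our level $\rho\lambda_\mu=u_\mu\sqrt{2q\log n}$ has the form of the smoothness-dependent threshold known for equispaced data; see Section 7 of [13].

### 5.2. Why not assume that all the noise is below the threshold?

Working on that event gives short proofs of bounds in probability, as in [6] and [15]. For the threshold (3.1), however, the event fails with probability of order $(\log n)^{-1/2}$ even in the equispaced case. This is too large to be discarded in a risk bound. Inequality (1.2) keeps the argument deterministic and charges each coefficient only for its own excess noise. In particular, the correlations between the $e_\mu$ play no role.

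## 6. Proofs

**Proof of Lemma 1.** The interval $I_{jk}$ meets $a+\mathbb Z$ only if $k$ lies in $[2^ja-N,\,2^ja]$ modulo $2^j$. This gives the count.

If $\psi_{jk}$ is regular, let $p$ be the Taylor polynomial of $f$ of degree $b$ at the left end of $I_{jk}$. Then $|f-p|\le M(N2^{-j})^\alpha$ on $I_{jk}$. Since $b<r$,

$$|\langle f,\psi_{jk}\rangle|=\Big|\int_{I_{jk}}(f-p)(t)\,2^{j/2}\psi(2^jt-k)\,dt\Big|\le MN^\alpha\|\psi\|_1\,2^{-j(\alpha+1/2)}.\qquad\square$$

**Proof of Lemma 2.** By (2.1),

$$Q_Hf(t)-f(t)=\sum_{i\in\mathbb Z}\big(f(t_i)-f(t)\big)\,\phi(nH(t)-i).$$

A nonzero term has $0\le H(t)-i/n\le N/n$, and hence $t_i\in[t-hN/n,\,t]$. There are at most $N+1$ such terms. So the sum is always bounded by $C$, and it is bounded by $Cn^{-s}$ when this interval misses $D$. The $t\in[0,1]$ for which the interval meets $D$ form a set of measure at most $(m+1)hN/n$. This bounds the first term of (3.3).

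The identity map is also an admissible $H$, and $Q_{\rm id}f\in V_J$. Thus $\|P_Jf-f\|_2\le\|Q_{\rm id}f-f\|_2$, which bounds the second term. $\square$

**Proof of Theorem 1.** Put $\rho=\sqrt q$. If $|x|>\lambda$, then $|x|-\rho\lambda\ge(1-\rho)|x|$, so (5.1) implies (1.2). Apply the first part of (5.1), and then (1.2), to the decomposition (3.4). This gives

$$|\hat\theta_\mu-\theta_\mu|\le\tau+|d_\mu|+|e_\mu| \tag{6.1}$$

for every $\mu$, and

$$|\hat\theta_\mu-\theta_\mu|\le|\theta_\mu|+\frac{|\theta_\mu|+|d_\mu|+(|e_\mu|-\rho\lambda_\mu)_+}{1-\rho} \tag{6.2}$$

for every wavelet index $\mu$.

For $Z\sim N(0,1)$ and $a\ge0$,

$$E(|Z|-a)_+^2=\sqrt{2/\pi}\int_0^\infty v^2e^{-(v+a)^2/2}\,dv\le e^{-a^2/2}.$$

Taking $a=\rho\sqrt{2\log n}$ and using (3.5) and (3.6), we get

$$E(|e_\mu|-\rho\lambda_\mu)_+^2\le\sigma_\mu^2\,n^{-q}\le h\varepsilon^2n^{-1-q}. \tag{6.3}$$

Choose the integer $L\ge0$ with $2^L\le(n/\log n)^{1/(1+2\alpha)}<2^{L+1}$. Let $S$ index the scaling functions, the wavelets of level $j<L$ and the singular wavelets among the $w_\mu$. By Lemma 1,

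$$|S|\le C\big(2^L+(m+1)J\big),\qquad\sum_{\mu\notin S}\theta_\mu^2\le C\sum_{j\ge L}2^{-2\alpha j}\le C2^{-2\alpha L}.$$

Use (6.1) on $S$ and (6.2) on the remaining indices, of which there are at most $n$. Square, take expectations and add. Since $Ee_\mu^2\le h\varepsilon^2/n$ and $\sum_\mu d_\mu^2\le\|Q_Hf-f\|_2^2$, we obtain

$$
\begin{aligned}
E\|\hat f_n^*-f\|_2^2&=\sum_\mu E(\hat\theta_\mu-\theta_\mu)^2+\|P_Jf-f\|_2^2\\
&\le C\Big(|S|\,\frac{\log n}{n}+2^{-2\alpha L}+n^{-q}+\|Q_Hf-f\|_2^2+\|P_Jf-f\|_2^2\Big).
\end{aligned}
$$

Both $2^L\log n/n$ and $2^{-2\alpha L}$ are at most $C(\log n/n)^q$. Lemma 2 and $2s>q$ now give (4.1). The last assertion follows from $\gamma-1<-q$. $\square$

**Proof of Theorem 2.** Keep $\rho$ and $L$ as above. Let $j_1$ be the least integer above $j_0$ with $N2^{-j_1}\le\delta/2$. For each fixed $n$ the risk is bounded over the class, so we may assume that $L\ge j_1$ and $hN/n\le\delta/2$.

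Only the $w_\mu$ with $w_\mu(t^*)\ne0$ matter. There are $O(1)$ of them at each level $j$, and they satisfy $|w_\mu(t^*)|\le C2^{j/2}$. Those with $j\ge j_1$ are supported, modulo 1, within $\delta/2$ of $t^*$. They are therefore regular, and Lemma 2 gives $|d_\mu|\le C2^{-j/2}n^{-s}$ for them. The $O(1)$ others have $|d_\mu|\le\|Q_Hf-f\|_2\le Cn^{-q/2}$. Since $s>q/2$,

$$\sum_\mu|d_\mu w_\mu(t^*)|\le C\big(n^{-q/2}+Jn^{-s}\big)\le Cn^{-q/2}.$$

Use (6.1) below level $L$, and (6.2) with (6.3) from level $L$ on. Minkowski's inequality and Lemma 1 give

$$
\begin{aligned}
\Big(E\big(\hat f_n^*(t^*)-P_Jf(t^*)\big)^2\Big)^{1/2}
&\le C\Big(2^{L/2}\tau+n^{-q/2}+\sum_{L\le j<J}\big(2^{-\alpha j}+2^{j/2}n^{-(1+q)/2}\big)\Big)\\
&\le C(\log n/n)^{q/2}.
\end{aligned}
$$

Finally, by (2.1) and $\int\phi=1$,

$$P_Jf(t^*)-f(t^*)=\sum_{i\in\mathbb Z}\phi(nt^*-i)\int\Big(f\Big(\frac{v+i}{n}\Big)-f(t^*)\Big)\phi(v)\,dv.$$

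This involves only values of $f$ within $N/n$ of $t^*$, so it is at most $Cn^{-s}$ in absolute value. $\square$
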